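\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\bf Assumption}

\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\D}{{\bf D}}
\newcommand{\bE}{{\bf E}}
\newcommand{\F}{{\bf F}}
\newcommand{\G}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\I}{{\bf I}}
\newcommand{\J}{{\bf J}}
\newcommand{\K}{{\bf K}}
\newcommand{\bP}{{\bf P}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\R}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\T}{{\bf T}}
\newcommand{\U}{{\bf U}}
\newcommand{\V}{{\bf V}}
\newcommand{\W}{{\bf W}}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\e}{{\bf e}}
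\newcommand{\f}{{\bf f}}
\newcommand{\g}{{\bf g}}
\newcommand{\q}{{\bf q}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Sharp Sample Threshold for Improving on the Rate $1/M$ in the Estimation of Finitely Many Covariance Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ observations $\y_i=\R_N^{1/2}\x_i$ of dimension $N$, where the $\x_i$ have i.i.d.\ entries and the Hermitian matrix $\R_N$ has $L\ge2$ distinct eigenvalues. The sample size and the multiplicities $N_1,\cdots,N_L$ are proportional to $N$. Yao, Kammoun and Najim estimated the eigenvalues consistently for any entry distribution with four moments, and obtained the rate $1/M$ for Gaussian entries. We ask whether some entry distribution allows a faster rate.

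For Haar distributed eigenvectors, the answer changes at
$$
M^*=N-\max\Big\{\max_{k\ne\ell}(N_k+N_\ell),\ \sqrt{N_1^2+\cdots+N_L^2}\Big\}.
$$
If $\lim M/N<\lim M^*/N$, no eigenvalue can be estimated faster than $1/M$, whatever the entry distribution, and even if the $\x_i$ are known. If $M\ge M^*+2$, the entries belong to a known finite alphabet and the $\y_i$ are observed without noise, then at least two eigenvalues can be found exactly, with probability exponentially close to one. When the square root attains the maximum, the whole matrix $\R_N$ can be found exactly. No claim of computational efficiency is made.
\end{abstract}

\section{Introduction}

Many problems of array processing and wireless communications require the eigenvalues of a covariance matrix whose dimension $N$ is comparable to the number $M$ of observations. A standard model for this situation is
\begin{equation}\label{eq:model}
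\Y=\R_N^{1/2}\X ,
\end{equation}
where the $N\times M$ matrix $\X$ has independent and identically distributed (i.i.d.) entries, and $\R_N^{1/2}$ is the Hermitian square root of a matrix with $L$ distinct eigenvalues $\rho_1<\cdots<\rho_L$, of multiplicities $N_1,\cdots,N_L$.

Mestre \cite{Mes} estimated the $\rho_k$ when the multiplicities are known and the sample spectrum splits into $L$ clusters. Moment methods, which need no splitting, were developed by Rao {\it et al.} \cite{Rao} and by Bai, Chen and Yao \cite{BCY}. Yao, Kammoun and Najim \cite{YKN} proved that $2L-1$ moments yield consistent estimates of the eigenvalues and of their weights as soon as the entries have a finite fourth moment. For Gaussian entries, they also proved a central limit theorem at the rate $1/M$. Later work includes local moments \cite{LY}, nonparametric spectra \cite{KV} and other parametric families \cite{JWX}.

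For Gaussian entries, a one-line likelihood computation shows that $1/M$ is optimal (Remark \ref{rem:gauss}). It says nothing about the other distributions allowed in \cite{YKN}, and in particular about digital constellations, for which the entries have no density. It is known in other problems that a finite alphabet can lead to exact identification; see \cite{TVP} for blind source separation and \cite{ZG} for noiseless regression. We are therefore led to the following question: for which sample sizes is the rate $1/M$ optimal for \emph{every} distribution of the entries?

We answer it when the eigenvectors of $\R_N$ are Haar distributed and the multiplicities are proportional to $N$. Let
\begin{equation}\label{eq:Mstar}
M^*=N-\max\Big\{\max_{k\ne\ell}(N_k+N_\ell),\ \Big(\sum_{k=1}^L N_k^2\Big)^{1/2}\Big\}.
\end{equation}
Our main result is that the rate $1/M$ cannot be improved if $\lim M/N<\lim M^*/N$. This holds for every eigenvalue and every law of $\X$, even when $\X$ is given to the estimator as a training sequence. The range cannot be enlarged: from $M^*+2$ noiseless observations with entries in a known finite alphabet, at least two eigenvalues are found with zero error, with high probability. For equal multiplicities, all the eigenvalues have the same threshold, and $M^*/N$ equals $0$, $1/3$ and $1-1/\sqrt L$ for $L=2$, $L=3$ and $L\ge4$, respectively. To our knowledge, neither the threshold nor a lower bound of order $1/M$ valid for all entry distributions was known.

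When $\X$ is known, the problem is that of learning a matrix from its products with given vectors. This is studied for low-rank, Toeplitz and hierarchical matrices in \cite{HT}; see also \cite{CCG} for covariance matrices under quadratic measurements. Our structure is different, as it only constrains the number of distinct eigenvalues. Both sides of the threshold are governed by the linear map
\begin{equation}\label{eq:map}
(\Z_1,\cdots,\Z_L)\mapsto\sum_{k=1}^L\G_k\Z_k\G_k^H ,
\end{equation}
where the $\G_k$ are independent $(N-M)\times N_k$ Gaussian matrices. Exact estimation only requires its rank. The corresponding question for symmetric forms, that of the quadrics containing generic linear spaces, was solved by Carlini, Catalisano and Geramita \cite{CCGer}. The lower bound requires more, namely that the smallest singular value of \eqref{eq:map} stay bounded away from zero at every ratio $M/N$ below the threshold. This is the main technical step of the paper.

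Section \ref{sec:ass} gives the assumptions and the preliminary results. Exact estimation is treated in Section \ref{sec:exact} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:ex} contains examples and Section \ref{sec:disc} a discussion. Three auxiliary proofs are gathered in the appendices.

\section{Assumptions and preliminary results}\label{sec:ass}

\subsection{Notations}

Boldface letters denote vectors and matrices, and $(\cdot)^T$, $(\cdot)^H$ the transpose and the conjugate transpose. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and the $\bE_{ij}$ are the matrix units. We identify a matrix $\Z$ with a tensor in such a way that $\Z\mapsto\A\Z\B$ becomes $\A\otimes\B^T$. Projections are orthogonal. A random projection is \emph{uniform} if its law is unitarily invariant. For a subspace $W$ of $\C^N$, $\mathcal H(W)$ is the real vector space of Hermitian matrices with range in $W$. The letter $C$ stands for constants that do not depend on $N$.

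\subsection{Assumptions}

\begin{assumption}\label{ass:R}
We have $L\ge2$, $0<\rho_1<\cdots<\rho_L$ and
$$
\A\triangleq\R_N^{1/2}=\U\D\U^H,\qquad \D=\sum_{k=1}^La_k\bP_k,\qquad a_k=\sqrt{\rho_k}.
$$
The $\bP_k$ are diagonal projections of ranks $N_k\ge1$ with sum $\I$. The unknown unitary matrix $\U$ is Haar distributed and independent of $\X$.
\end{assumption}

\begin{assumption}\label{ass:NM}
As $N\to\infty$, $L$ and the $\rho_k$ are fixed, $M/N\to\mu\in(0,\infty)$ and $N_k/N\to c_k>0$.
\end{assumption}

The ratio $c$ of \cite{YKN} is $1/\mu$. Under Assumption \ref{ass:NM},
$$
\frac{M^*}{N}\to\mu^*\triangleq1-\max\Big\{\max_{k\ne\ell}(c_k+c_\ell),\ \Big(\sum_kc_k^2\Big)^{1/2}\Big\},
$$
and $\mu^*>0$ if and only if $L\ge3$. The next assumption is the one made on the entries in \cite{YKN}.

\begin{assumption}\label{ass:X}
The entries of $\X$ are i.i.d.\ complex random variables with mean zero, variance one and finite fourth moment.
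\end{assumption}

For exact estimation, we use a special case.

{\bf Assumption 3a}: Assumption \ref{ass:X} holds, and the support of the entries is a known finite set $\mathcal A$.

\begin{remark}
A lower bound under Haar eigenvectors implies the same bound for the worst deterministic eigenvectors. In the other direction, the proof of exact estimation applies to each deterministic $\U$ outside a null set.
\end{remark}

\subsection{The rate $1/M$ and the rank of the map \eqref{eq:map}}

The rate $1/M$ is attainable without Gaussianity. This follows from standard arguments, which are given in Appendix \ref{app:rate} for completeness.

\begin{proposition}\label{prop:rate}
Under Assumptions \ref{ass:R}, \ref{ass:NM} and \ref{ass:X}, there are estimators $\tilde\rho_k$, depending only on $\Y$ and $L$, such that $M(\tilde\rho_k-\rho_k)$ is bounded in probability.
\end{proposition}

The following lemma explains the two terms in \eqref{eq:Mstar}. It is proved in Appendix \ref{app:rank}.

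\begin{lemma}\label{lem:rank}
Let $L\ge2$, and let $d,d_1,\cdots,d_L$ be positive integers with $d_k+d_\ell\le d$ for all $k\ne\ell$. For almost all $\g_k,\g_k'\in\C^{d\times d_k}$,
$$
\mathrm{rank}\,[\g_1\otimes\g_1',\cdots,\g_L\otimes\g_L']=\min\Big\{d^2,\sum_kd_k^2\Big\}.
$$
The same is true for almost all $(\g_k)$ when $\g_k'=\overline{\g}_k$.
\end{lemma}

Let $\mathcal P(\bH)=\sum_k\bP_k\bH\bP_k$, and call $\Z$ \emph{block diagonal} if $\mathcal P(\Z)=\Z$. A uniform projection $\Q$ of rank $n$ can be realized as the projection on the range of $\G^H$, where $\G=[\G_1,\cdots,\G_L]$ is an $n\times N$ complex Gaussian matrix. For block diagonal $\Z$, we have $\Q\Z\Q=0$ if and only if $\sum_k\G_k\Z_k\G_k^H=0$. The adjoint of $\Z\mapsto\Q\Z\Q$ is the restriction of $\mathcal P$ to the matrices $\bH=\Q\bH\Q$, and both maps commute with $(\cdot)^H$. Lemma \ref{lem:rank} therefore has the following consequence. If $n\ge\max_{k\ne\ell}(N_k+N_\ell)$, then almost surely
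\begin{equation}\label{eq:pinch}
\mathcal P:\mathcal H(\mathrm{range}\,\Q)\to\{\text{block diagonal Hermitian matrices}\}\ \text{ is }
\begin{cases}
\text{injective}&\text{if }n^2\le\sum_kN_k^2,\\
\text{onto}&\text{if }n^2\ge\sum_kN_k^2.
\end{cases}
\end{equation}

\section{Exact estimation above the threshold}\label{sec:exact}

The result of this section is not asymptotic. Let $N_{\min}=\min_kN_k$. We say that the multiplicities are \emph{balanced} if $\max_{k\ne\ell}(N_k+N_\ell)^2\le\sum_kN_k^2$.

\begin{theorem}\label{th:exact}
Let Assumptions \ref{ass:R} and 3a hold, with $N_{\min}\ge L$. There is a procedure, using only $\Y$ and $\mathcal A$, which returns a set $\hat{\mathcal S}$ of real numbers and possibly a matrix $\hat\R$. With probability at least $1-Ce^{-N_{\min}/C}$, where $C$ depends only on the law of the entries, it has the following properties.
\begin{itemize}
\item[(a)] $\hat{\mathcal S}\subset\{\rho_1,\cdots,\rho_L\}$, and $\hat{\mathcal S}$ contains $\rho_k$ and $\rho_\ell$ whenever $k\ne\ell$ and $M\ge N-N_k-N_\ell+2$.
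\item[(b)] If the multiplicities are balanced and $M\ge M^*+2$, then $\hat\R=\R_N$.
\end{itemize}
Conversely, the following holds under Assumption \ref{ass:R} alone.
\begin{itemize}
\item[(c)] If $M\le M^*$, then for every estimator $\hat\rho(\X,\Y)$ there is a countable set such that $\Prob(\hat\rho=\rho_k)=0$ whenever $\rho_k$ lies outside this set.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sharp}
Suppose that Assumption \ref{ass:NM} also holds and that $\mu>\mu^*$. Either $\mu>1-c_k-c_\ell$ for some pair, and (a) applies for large $N$, or the multiplicities are eventually balanced, and (b) applies. The elements of $\hat{\mathcal S}$ can be labelled by comparing them with the $\tilde\rho_k$. Thus $\Prob(\hat\rho_k=\rho_k)\to1$ for at least two indices $k$.
\end{remark}

\begin{IEEEproof}
We first recover $\X$, then the eigenvalues in (a), then the matrix in (b). The converse comes last.

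Let $p<1$ be the largest probability of a symbol. A subspace of dimension $j$ is a graph over $j$ coordinates, so it contains a given column of $\X$ with probability at most $p^{N-j}$. Hence, outside an event of probability at most $Ce^{-N_{\min}/C}$, the first $\min(M,N-N_{\min})$ columns of $\X$ are linearly independent, and some entry of $\X$ has the largest modulus in $\mathcal A$. In steps 1 to 3 we fix such a matrix $\X$, and ``almost surely'' refers to $\U$. We write $\X_m=[\x_1,\cdots,\x_m]$, $\Y_m=\A\X_m$ and $W_m=\mathrm{span}(\x_1,\cdots,\x_m)^\perp$.

\medskip\noindent{\it 1) Recovery of the symbols.}

Among the matrices $\X'\in\mathcal A^{N\times M}$ for which $\X'^H\Y$ is Hermitian nonnegative, select one of largest Frobenius norm. The true $\X$ is a candidate.

For a given $\X'$, the function $\U\mapsto\X'^H\A\X-\X^H\A\X'$ is real analytic on a connected manifold. It is thus almost surely nonzero, unless it vanishes identically. The matrices $\U\D\U^H$ span $\C^{N\times N}$, because $\D$ is not scalar and has nonzero trace. If the function vanishes identically, we may therefore replace $\A$ by $\bE_{ij}$, which gives
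$$
\overline{X'_{is}}X_{jt}=\overline{X_{is}}X'_{jt}\qquad\text{for all }i,j,s,t.
$$
This forces $\X'=\tau\X$ with $\tau$ real. Nonnegativity gives $\tau\ge0$, and the entry of largest modulus gives $\tau\le1$. As there are finitely many $\X'$, the selected matrix is almost surely $\X$.

\medskip\noindent{\it 2) Recovery of pairs of eigenvalues.}

For $a,b>0$, put $a^2$ and $b^2$ in $\hat{\mathcal S}$ if, for some $m\le M$, the matrices $\Y_m-a\X_m$ and $\Y_m-b\X_m$ have rank $m$ while
\begin{equation}\label{eq:pencil}
(\Y_m-a\X_m)^H(\Y_m-b\X_m)=\X_m^H(\A-a\I)(\A-b\I)\X_m
\end{equation}
has rank at most $m-2$.

Take $m=N-N_k-N_\ell+2$ and $(a,b)=(a_k,a_\ell)$. Then $(\A-a\I)(\A-b\I)$ has rank $m-2$. Since $m\le N-\max(N_k,N_\ell)$, the two conditions of full rank hold almost surely. Thus $\rho_k,\rho_\ell\in\hat{\mathcal S}$ if $m\le M$.

We now exclude false values. The conditions above require $\X_m$ to have rank $m$, and they depend only on the range of $\U^H\X_m$, which is uniformly distributed. We may thus replace $(\A,\X_m)$ by $(\D,\bXi)$, where $\bXi\in\C^{N\times m}$ is Gaussian. Set $\F=(\D-a\I)(\D-b\I)$. On the open set of triples $(a,b,\bXi)$ where $\F\bXi$ has rank $m$, the map $(a,b,\bXi)\mapsto\bXi^H\F\bXi$ is a submersion into the Hermitian matrices. Those of rank at most $m-2$ form a finite union of manifolds of real codimension at least $4$. Their preimage has dimension at most $2Nm+2-4$, so its projection on the variable $\bXi$ is a null set.

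Almost surely, then, $(\A-a\I)(\A-b\I)\X_m$ has rank less than $m$ for every accepted pair. Since $(\A-b\I)\X_m$ has rank $m$, the number $a$ is an eigenvalue of $\A$. By symmetry so is $b$, and (a) follows.

\medskip\noindent{\it 3) Recovery of the matrix.}

We shall use the following observation twice. Suppose that $\x_1,\cdots,\x_{m+1}$ are linearly independent, and let ${\bf w}\ne0$ be the projection of $\x_{m+1}$ on $W_m$. Let $\mathcal N(\A)\subset W_m$ be a cone, almost surely of Lebesgue measure zero, such that $\mathcal N(\V\A\V^H)=\V\mathcal N(\A)$ for every unitary $\V$ fixing $\x_1,\cdots,\x_m$. Then
\begin{equation}\label{eq:avoid}
{\bf w}\notin\mathcal N(\A)\quad\text{almost surely}.
\end{equation}
Indeed, if $\V$ is Haar distributed in this subgroup and independent of $\A$, then $\V\A\V^H$ has the law of $\A$, and $\V^H{\bf w}$ is uniform on a sphere of $W_m$.

The Hermitian solutions of $\A'\X_m=\Y_m$ form the affine space $\A+\mathcal H(W_m)$. Let $\mathcal F_m$ be the set of solutions that are isolated among the solutions with the same ordered list of multiplicities. It is finite, because there are finitely many lists and a semialgebraic set has finitely many isolated points. The procedure looks for $m<M$ and $\A'\in\mathcal F_m$ such that $\x_1,\cdots,\x_{m+1}$ are linearly independent and $\A'\x_{m+1}=\y_{m+1}$. If it finds them, it returns $\hat\R=\A'^2$.

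Apply \eqref{eq:avoid} to the union of the spaces $W_m\cap\ker(\A'-\A)$ over $\A'\in\mathcal F_m\setminus\{\A\}$. This shows that, almost surely, no matrix other than $\R_N$ is returned.

It remains to show that $\A$ is found. Let $n=\lfloor(\sum_kN_k^2)^{1/2}\rfloor$ and $m=N-n$. Under the hypotheses of (b), we have $n\ge\max_{k\ne\ell}(N_k+N_\ell)$ and $m+2\le\min(M,N-N_{\min})$. The Hermitian matrices with the multiplicities of $\A$ form a submanifold, whose tangent space at $\A$ is
$$
\mathcal T=\big\{\bH=\bH^H:\ \mathcal P(\U^H\bH\U)\in\mathrm{span}_{\mathbb R}(\bP_1,\cdots,\bP_L)\big\}.
$$
By the injectivity in \eqref{eq:pinch}, the space $\mathcal T\cap\mathcal H(W_m)$ has dimension at most $L$. For the same reason, each of its nonzero elements has, in the basis $\U$, a diagonal block equal to a nonzero multiple of the identity. Its rank is thus at least $N_{\min}$. The union of the kernels in $W_m$ of these elements has real dimension at most
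$$
L-1+2(n-N_{\min})<2n .
$$
By \eqref{eq:avoid}, none of them annihilates $\x_{m+1}$, which means that $\mathcal T\cap\mathcal H(W_{m+1})=\{0\}$. Hence $\A\in\mathcal F_{m+1}$. It passes the test with $\x_{m+2}$, and (b) follows.

\medskip\noindent{\it 4) The converse.}

Let $M\le M^*$. Condition on $\X$, and let $W$ be a subspace of dimension $N-M$ orthogonal to its columns. The tangent space at $\A$ to the unitary orbit of $\D$ is $\{\bH=\bH^H:\mathcal P(\U^H\bH\U)=0\}$. By the surjectivity in \eqref{eq:pinch}, this space and $\mathcal H(W)$ almost surely span all Hermitian matrices. The map $\U\mapsto\A\X$ is therefore almost everywhere a submersion into the real vector space $\{\bH\X:\bH=\bH^H\}$, and $\Y$ has a density on that space.

It follows that, whatever the eigenvalues, the law of $(\X,\Y)$ is absolutely continuous with respect to that of $(\X,\W\X)$, where $\W$ is an independent standard Gaussian Hermitian matrix. The variable $\hat\rho(\X,\W\X)$ has at most countably many atoms, which proves (c).
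\end{IEEEproof}

\section{Lower bound below the threshold}\label{sec:lower}

Theorem \ref{th:exact}(c) leaves open the possibility of very small errors below $M^*$. We now show that the error is at least of order $1/M$ as soon as $\mu<\mu^*$. For a fixed index $k$, denote by $\Prob_r$ the probability under which $\rho_k$ is replaced by $r$, the other parameters being unchanged.

\begin{theorem}\label{th:lower}
Let Assumptions \ref{ass:R} and \ref{ass:NM} hold, with $\mu<\mu^*$. There is $t>0$, depending only on $\mu$, $(c_\ell)$ and $(\rho_\ell)$, such that the following holds for all large $N$. For every index $k$, every law of the matrix $\X$ and every estimator $\hat\rho(\X,\Y)$,
$$
\max_{r\in\{\rho_k,\ \rho_k+2t/M\}}\Prob_r\Big(|\hat\rho-r|\ge\frac tM\Big)\ge\frac13 .
$$
\end{theorem}

\begin{remark}
The estimator may know the multiplicities and the other eigenvalues. By Proposition \ref{prop:rate}, the order $1/M$ is attained for every law satisfying Assumption \ref{ass:X}. By Remark \ref{rem:sharp}, the conclusion is false for every $\mu>\mu^*$.
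\end{remark}

\begin{remark}\label{rem:gauss}
If $\X$ is standard complex Gaussian and is not observed, the bound holds for every $\mu$. Indeed, given $\U$, the Kullback--Leibler divergence between the two laws of $\Y$ is $MN_k(u-1-\log u)=O(t^2)$, where $u=1+2t/(M\rho_k)$.
\end{remark}

The proof of Theorem \ref{th:lower} rests on a quantitative form of Lemma \ref{lem:rank}. For a projection $\Q$, let
$$
\lambda(\Q)=\min\big\{\|\Q\Z\Q\|_F^2:\ \Z\text{ block diagonal},\ \|\Z\|_F=1\big\}.
$$

\begin{proposition}\label{prop:gap}
Let Assumption \ref{ass:NM} hold with $\mu<\mu^*$, and let $\Q$ be a uniform projection of rank $n=N-M$. There is $\kappa>0$, depending only on $\mu$ and $(c_\ell)$, such that $\Prob(\lambda(\Q)\ge\kappa)\ge9/10$ for all large $N$.
\end{proposition}

We proceed in three steps, of which the first two prove Proposition \ref{prop:gap}:
\begin{enumerate}
\item Enlarge the blocks slightly, and show that only a small fraction of the singular values of the enlarged map \eqref{eq:map} are small.
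\item Return to the original blocks by a random restriction, and show that this removes all the small singular values.
\item Use the resulting inverse to compensate a change of $\rho_k$ by a rotation of $\U$ that leaves $\Y$ unchanged.
\end{enumerate}

\subsection{The enlarged map has few small singular values}

Since $\mu<\mu^*$, there are positive integers $d_0,d,d_1,\cdots,d_L$ with
$$
\frac{d_k}{d_0}>c_k,\qquad\frac d{d_0}<1-\mu,\qquad d_k+d_\ell\le d\quad(k\ne\ell),\qquad\sum_{k=1}^Ld_k^2\le d^2 ,
$$
where $k,\ell$ range over $1,\cdots,L$. Put $m=\lfloor N/d_0\rfloor$ and $D_k=md_k$. For large $N$, we have $md\le n$ and $\delta_k\triangleq1-N_k/D_k\ge\delta$, where $\delta\in(0,1)$ is fixed.

Let $\F_k,\F_k'$ be independent $md\times D_k$ matrices with i.i.d.\ $\mathcal{CN}(0,1/N)$ entries, and set
$$
\T=[\F_1\otimes\overline\F_1,\cdots,\F_L\otimes\overline\F_L],\qquad
\tilde\T=[\F_1\otimes\F_1',\cdots,\F_L\otimes\F_L'].
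$$
Thus $\T\Z=\sum_k\F_k\Z_k\F_k^H$. Let $\bS=\T^H\T$ and $\tilde\bS=\tilde\T^H\tilde\T$. There is a constant $b$ such that, with probability tending to one, all the $\F_k$ and $\F_k'$ have norm at most $b$. In that case $\|\bS\|$ and $\|\tilde\bS\|$ are at most $B\triangleq Lb^4$.

\begin{lemma}\label{lem:bulk}
For each integer $j\ge1$, $N^{-2}\tr(\I-\bS/B)^j$ converges in probability to a constant $\ell_j$, and $\ell_j\to0$ as $j\to\infty$.
\end{lemma}

\begin{IEEEproof}
We count small eigenvalues through a lower bound on a determinant, an idea familiar from L\"uck's approximation theorem \cite{Luck}. We claim that
\begin{equation}\label{eq:logdet}
\E\log\det\tilde\bS\ge-CN^2 .
\end{equation}
By Lemma \ref{lem:rank}, there are $d\times d_k$ matrices $\g_k,\g_k'$ such that $\T_0=[\g_k\otimes\g_k']_k$ is injective. We may take their columns orthonormal. Write
$$
\F_k=(\g_k\otimes\I_m)\V_k+\B_k,\qquad\V_k=(\g_k\otimes\I_m)^H\F_k ,
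$$
and decompose $\F_k'$ in the same way along $\g_k'\otimes\I_m$. The matrix $\V_k$ is square Gaussian and independent of $\B_k$.

Multiply all the $\B_k$ and $\B_k'$ by $z\in\C$. By the Cauchy--Binet formula, $\det\tilde\bS$ is a sum of squared moduli of polynomials in $z$, so its logarithm is subharmonic. For $|z|=1$ the law of $\tilde\bS$ is unchanged. The mean value inequality then bounds $\E\log\det\tilde\bS$ from below by its value at $z=0$, which is
$$
m^2\log\det(\T_0^H\T_0)+2\sum_kD_k\,\E\log\det(\V_k^H\V_k).
$$
The variable $N^{D_k}\det(\V_k^H\V_k)$ is a product of independent Gamma variables of shapes $1,\cdots,D_k$. Hence
$$
\E\log\det(\V_k^H\V_k)\ge\sum_{i=1}^{D_k}\big(\log(i/N)-1\big)\ge-CN ,
$$
which gives \eqref{eq:logdet}. As $\E\tr\tilde\bS\le CN^2$, the expected number of eigenvalues of $\tilde\bS$ below $\varepsilon<1$ is at most $CN^2/\log(1/\varepsilon)$.

Next, for $p\ge1$,
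$$
N^{-2}\tr\bS^p=\sum_{k_1,\cdots,k_p}\Big|N^{-1}\tr\big(\F_{k_1}\F_{k_1}^H\cdots\F_{k_p}\F_{k_p}^H\big)\Big|^2 .
$$
For $\tilde\bS$, each squared modulus is replaced by the product of the normalized traces of the same word in the $\F_k$ and in the $\F_k'$. Normalized traces of words in independent Wishart matrices converge in probability to real constants. Therefore $N^{-2}\tr(\I-\bS/B)^j$ and $N^{-2}\tr(\I-\tilde\bS/B)^j$ have the same deterministic limit $\ell_j$. Computing it with $\tilde\bS$, we get
$$
0\le\ell_j\le\frac C{\log(1/\varepsilon)}+C(1-\varepsilon/B)^j .
$$
Let $j\to\infty$, then $\varepsilon\to0$.
\end{IEEEproof}

\subsection{Random restriction removes the small singular values}

For an operator $\bPi=\sum_{i,k}\bE_{ik}\otimes\bPi_{ik}$ on $\C^D\otimes\C^D$, define the partial trace and the partial transpose by
$$
\mathrm{Tr}_1\bPi=\sum_i\bPi_{ii},\qquad\bPi^\Gamma=\sum_{i,k}\bE_{ki}\otimes\bPi_{ik}.
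$$
The next lemma is proved in Appendix \ref{app:fock}. As in the intrinsic freeness bounds of Bandeira, Boedihardjo and van Handel \cite{BBH}, its point is that the logarithm of the dimension does not multiply the leading term.

\begin{lemma}\label{lem:fock}
Let $\bPhi$ be a deterministic linear map into $\C^D\otimes\C^D$ with $\|\bPhi\|\le1$, and let $\bPi=\bPhi\bPhi^H$. Let $\q$ be a uniform projection of rank $\theta D$ in $\C^D$, with $0<\theta<1$. If $D$ exceeds an absolute constant, then
$$
\E\big\|\bPhi^H\big((\q-\theta\I)\otimes\I\big)\bPhi\big\|\le4e\left(\frac{\|\mathrm{Tr}_1\bPi\|+\lceil\log D\rceil\,\|\bPi^\Gamma\|}{D}\right)^{1/2}.
$$
\end{lemma}

\begin{IEEEproof}[Proof of Proposition \ref{prop:gap}]
Realize $\Q$ from an $n\times N$ matrix $\G$ with $\mathcal{CN}(0,1/N)$ entries. Then $\G=\G\Q$, so that
$$
\|\G\Z\G^H\|_F\le\|\G\|^2\|\Q\Z\Q\|_F ,
$$
and $\|\G\|\le3$ with probability tending to one. Keeping only $md$ rows of $\G$ can only decrease the left side. The blocks of this truncated matrix have the joint law of the $\F_k\J_k$, where the $\J_k$ are independent uniform $D_k\times N_k$ isometries, independent of the $\F_k$. The matrix $\q_k=\I-\J_k\J_k^H$ is a uniform projection of rank $\delta_kD_k$.

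It thus suffices to find a constant $\kappa_0>0$ such that, with probability at least $19/20-o(1)$, no tuple $\Z=(\Z_k)$ of $D_k\times D_k$ matrices satisfies
\begin{equation}\label{eq:bad}
\|\Z\|_F=1,\qquad\|\T\Z\|_F\le\kappa_0,\qquad\q_k\Z_k=\Z_k\q_k=0\quad(1\le k\le L).
\end{equation}

Let $\eta\in(0,1)$ be a constant, to be chosen in terms of $\delta$ and $L$. By Lemma \ref{lem:bulk}, we can fix $j$ so that, with probability tending to one, all $\|\F_k\|\le b$ and $\tr(\I-\bS/B)^{j}\le\eta^2\min_kD_k^2$. Condition on matrices $\F_k$ with these properties.

Let $\bPhi_k$ be the $k$-th block row of $(\I-\bS/B)^j$, and let $\bPi_k=\bPhi_k\bPhi_k^H$. Then $\|\bPhi_k\|\le1$ and $\tr\bPi_k\le\eta^2D_k^2$. Moreover, $\bPi_k$ is a diagonal block of $(\I-\bS/B)^{2j}$. It is therefore a fixed linear combination of tensors ${\bf M}\otimes\overline{\bf M}$, where ${\bf M}$ is a product of at most $2j$ factors $\F_\ell^H\F_{\ell'}$. Consequently $\|\bPi_k^\Gamma\|\le C_j$, a constant independent of $N$.

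The nonnegative matrix $D_k^{-1}\mathrm{Tr}_1\bPi_k$ has trace at most $\eta^2D_k$. Its spectral projection on $(\eta,\infty)$, which we denote by $\f_k^T$, has rank at most $\eta D_k$. Set
$$
\bPhi_k'=\big(\I\otimes(\I-\f_k^T)\big)\bPhi_k,\qquad\bPi_k'=\bPhi_k'\bPhi_k'^H .
$$
Then $\|\mathrm{Tr}_1\bPi_k'\|\le\eta D_k$ and $\|(\bPi_k')^\Gamma\|\le C_j$. We apply Lemma \ref{lem:fock} to $\bPhi_k'$ and to $\f_k\otimes\I$, which do not depend on $\q_k$. For large $N$, both expectations are at most $12\sqrt\eta$. By Markov's inequality, with probability at least $1-24L\eta^{1/4}$, we have for all $k$
\begin{equation}\label{eq:two}
\big\|\bPhi_k'^H\big((\q_k-\delta_k\I)\otimes\I\big)\bPhi_k'\big\|\le\eta^{1/4},\qquad
\|\f_k(\q_k-\delta_k\I)\f_k\|\le\eta^{1/4}.
\end{equation}

Take $\kappa_0=\eta\sqrt B/j$, and suppose that \eqref{eq:bad} and \eqref{eq:two} both hold. Since $0\le1-(1-x/B)^j\le jx/B$ on $[0,B]$,
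$$
\|\Z-(\I-\bS/B)^j\Z\|_F\le\frac jB\|\bS\Z\|_F\le\frac j{\sqrt B}\|\T\Z\|_F\le\eta .
$$
Hence $\Z_k'\triangleq\Z_k(\I-\f_k)$ lies within $\eta$ of $\bPhi_k'\Z$. As $\q_k\Z_k'=0$, the first bound in \eqref{eq:two} gives
$$
\delta_k\|\Z_k'\|_F^2=-\tr\big(\Z_k'^H(\q_k-\delta_k\I)\Z_k'\big)\le\eta^{1/4}+2\eta\le3\eta^{1/4}.
$$
The relation $\Z_k\q_k=0$ reads $\Z_k\f_k\q_k=-\Z_k'\q_k$. With the second bound in \eqref{eq:two}, it gives
$$
(\delta_k-\eta^{1/4})\|\Z_k\f_k\|_F^2\le\|\Z_k\f_k\q_k\|_F^2\le\|\Z_k'\|_F^2 .
$$
If $\eta^{1/4}\le\delta/2$, we conclude that
$$
\|\Z_k\|_F^2=\|\Z_k'\|_F^2+\|\Z_k\f_k\|_F^2\le9\eta^{1/4}/\delta^2 .
$$
Choose $\eta^{1/4}=\delta^2/(480L)$. Summing over $k$ then contradicts $\|\Z\|_F=1$, while \eqref{eq:two} holds with probability at least $19/20$.
\end{IEEEproof}

\subsection{Compensation of a change of eigenvalue}

Let $(\e_\alpha)$ be an orthonormal basis of the real space of $N\times N$ skew-Hermitian matrices. It satisfies $\sum_\alpha\e_\alpha^H\e_\alpha=N\I$. Denote by $\cL_\alpha$ the derivative at $\tau=0$ along $\U\exp(\tau\e_\alpha)$. For a field $\bxi(\U)=\sum_\alpha\xi_\alpha(\U)\e_\alpha$, put
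$$
\mathrm{div}\,\bxi=\sum_\alpha\cL_\alpha\xi_\alpha,\qquad|\nabla\bxi|^2=\sum_\alpha\|\cL_\alpha\bxi\|_F^2 .
$$
If $\bxi$ is smooth, two integrations by parts under the Haar measure give
$$
\E(\mathrm{div}\,\bxi)^2=\sum_{\alpha,\beta}\E\big[(\cL_\beta\xi_\alpha)(\cL_\alpha\xi_\beta)\big]-\sum_{\alpha,\beta}\E\big[\xi_\alpha\,[\cL_\alpha,\cL_\beta]\xi_\beta\big].
$$
The operator $\sum_\alpha\xi_\alpha[\cL_\alpha,\cL_\beta]$ is the derivative in the direction $[\bxi,\e_\beta]$, and $\sum_\beta\|[\bxi,\e_\beta]\|_F^2\le4N\|\bxi\|_F^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:div}
\E(\mathrm{div}\,\bxi)^2\le2\,\E|\nabla\bxi|^2+N\,\E\|\bxi\|_F^2 .
\end{equation}
This extends to Lipschitz fields by smoothing.

\begin{IEEEproof}[Proof of Theorem \ref{th:lower}]
Condition on $\X$. Let $\Q_0$ be a projection of rank $N-M$ with $\Q_0\X=0$. Then $\Q=\U^H\Q_0\U$ is a uniform projection. With $\kappa$ as in Proposition \ref{prop:gap}, define the cutoff
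$$
\chi(\U)=\min\big\{1,\ \max\{0,\ 2\lambda(\Q)/\kappa-1\}\big\}.
$$
We have $\Prob(\chi<1)\le1/10$. The number $\lambda(\Q)$ is the smallest eigenvalue of the operator $\mathcal R:\Z\mapsto\mathcal P(\Q\Z\Q)$ on block diagonal matrices. Thus $|\lambda(\Q)-\lambda(\Q')|\le2\|\Q-\Q'\|$, and $\sum_\alpha(\cL_\alpha\chi)^2\le C$ almost everywhere.

On the set where $\lambda(\Q)\ge\kappa/2$, define
$$
\Z=\mathcal R^{-1}\bP_k,\qquad\bH=\Q\Z\Q,\qquad\K=\sum_{\ell\ne\ell'}\frac{\bP_\ell\bH\bP_{\ell'}}{a_{\ell'}-a_\ell}.
$$
The matrices $\Z$ and $\bH$ are Hermitian, $\K=\sum_\alpha K_\alpha\e_\alpha$ is skew-Hermitian, and $\bH=\bP_k+[\K,\D]$. Since $\U\bH\U^H\X=0$,
\begin{equation}\label{eq:comp}
\frac{\partial\Y}{\partial a_k}=\U\bP_k\U^H\X=-\U[\K,\D]\U^H\X=-\sum_\alpha K_\alpha\cL_\alpha\Y .
\end{equation}

We now bound this field. All constants are independent of $\X$, and uniform for $a_k$ in a small neighborhood of $\sqrt{\rho_k}$. First, $\|\Z\|_F^2\le4N/\kappa^2$, so $\|\K\|_F^2\le CN$. Next, $\cL_\alpha\Q=[\Q,\e_\alpha]$. Put
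$$
\B_\alpha=[\Q,\e_\alpha]\Z\Q+\Q\Z[\Q,\e_\alpha].
$$
The identity $\sum_\alpha\e_\alpha^H\e_\alpha=N\I$ gives $\sum_\alpha\|\B_\alpha\|_F^2\le16N\|\Z\|_F^2\le CN^2$. Differentiating $\mathcal R\Z=\bP_k$, we find
$$
\cL_\alpha\bH=\B_\alpha-\Q\big(\mathcal R^{-1}\mathcal P(\B_\alpha)\big)\Q .
$$
Therefore $|\nabla\K|^2\le CN^2$. The field $\bxi=\chi\K$, extended by zero, is Lipschitz, and \eqref{eq:div} yields $\E(\mathrm{div}\,\bxi)^2\le CN^2$.

Let $\varphi$ be a smooth function of $\Y$ with values in $[0,1]$. The cutoff $\chi$ does not depend on $a_k$. By \eqref{eq:comp} and an integration by parts,
$$
\Big|\frac{\partial}{\partial a_k}\E[\chi\,\varphi(\Y)]\Big|=\big|\E[\varphi(\Y)\,\mathrm{div}\,\bxi]\big|\le CN .
$$
Integrate from $a_k=\sqrt{\rho_k}$ to $a_k=\sqrt{\rho_k+2t/M}$. Removing the cutoff changes the difference of the two expectations by at most $\Prob(\chi<1)$. The total variation distance between the two conditional laws of $\Y$ is thus at most $1/10+Ct$, which is at most $1/3$ for small $t$.

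This bound is uniform in $\X$, so it also holds for the two laws of $(\X,\Y)$. The events $\{|\hat\rho-r|<t/M\}$ are disjoint for the two values of $r$. The sum of the two error probabilities is therefore at least $2/3$, and the theorem follows.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

We take equal multiplicities $N_k=N/L\ge L$ and work under Assumptions \ref{ass:R} and 3a. Theorem \ref{th:exact} gives the following table.

\begin{center}
\begin{tabular}{c|c|l}
$L$ & $M^*$ & found exactly from $M\ge M^*+2$ observations\\ \hline
$2$ & $0$ & both eigenvalues\\
$3$ & $N/3$ & the three eigenvalues\\
$\ge4$ & $N(1-1/\sqrt L)$ & the whole matrix $\R_N$
\end{tabular}
\end{center}

For $L=2$, two observations suffice in any dimension. Once the symbols are known, the matrix \eqref{eq:pencil} vanishes at $(a_1,a_2)$, which gives linear equations for $a_1+a_2$ and $a_1a_2$.

The first experiment of \cite{YKN} has $L=3$ and equal multiplicities, and starts at $N=30$, $M=80$. With QPSK entries, $12$ noiseless observations determine the three eigenvalues with high probability, however close they are. By Theorem \ref{th:exact}(c), $10$ observations do not. For the same spectrum and $\lim N/M>3$, Theorem \ref{th:lower} shows that no constellation, and no training sequence fixed in advance, improves on the rate $1/M$.

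\section{Discussion}\label{sec:disc}

Under Haar eigenvectors, the rate $1/M$ of \cite{YKN} is optimal for all eigenvalues and all admissible entry distributions when $\mu<\mu^*$, and this statement fails when $\mu>\mu^*$. Unlike the separability condition of \cite{Mes}, the threshold depends only on the multiplicities.

The two sides are not equally robust. The lower bound survives additive noise and quantization, since these only degrade the observations. The exact procedure uses noiseless data and the Hermitian square root in \eqref{eq:model}, and it involves an exhaustive search. Its role is to show that the lower bound cannot be extended. We have not proved that it is stable under noise or that it can be implemented in polynomial time.

Two further questions remain. For unbalanced multiplicities, $M^*$ is the point where the first eigenvalues become exactly identifiable; for the others, Theorem \ref{th:exact}(a) only gives a sufficient condition. We also do not know the optimal rate in the critical window $0\le M^*-M=o(N)$.

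\appendices

\section{Proof of Lemma \ref{lem:rank}}\label{app:rank}

A nonzero polynomial in $(\g,\g')$ remains a nonzero polynomial in the real and imaginary parts of $\g$ when $\g'=\overline\g$. The second assertion thus follows from the first.

If $\sum_kd_k^2<d^2$, add blocks of size one until equality holds. The hypothesis is preserved, and independence of all the columns implies that of the original ones. We may therefore assume that $\sum_kd_k^2\ge d^2$. We must show that, generically, no nonzero $\bH\in\C^{d\times d}$ satisfies $\g_k^T\bH\g_k'=0$ for all $k$. We only consider matrices $\g_k,\g_k'$ of full rank, and all dimensions below are complex.

Fix $\bH$ of rank $h\ge1$. After a surjective linear change of variables, the $k$-th equation becomes ${\bf u}^T{\bf v}=0$ with ${\bf u},{\bf v}\in\C^{h\times d_k}$. The solutions for which ${\bf u}$ has rank $i\le\min(h,d_k)$ have codimension
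$$
(h-i)(d_k-i)+id_k=hd_k-i(h-i)\ \ge\ \psi(d_k),\qquad\psi(x)\triangleq x^2-\max(x-h/2,0)^2 .
$$
The matrices of rank $h$, up to a scalar, form a variety of dimension $2dh-h^2-1$. Hence the tuples $(\g_k,\g_k')$ admitting a solution of rank $h$ lie in a proper subvariety, provided that
\begin{equation}\label{eq:count}
\sum_k\psi(d_k)\ge2dh-h^2 .
\end{equation}
To check \eqref{eq:count}, note that $\max(x-h/2,0)\le x(1-h/(2s))$ if $0\le x\le s$ and $h\le2s$. In that range,
\begin{equation}\label{eq:psi}
\psi(x)\ge x^2\Big(\frac hs-\frac{h^2}{4s^2}\Big).
\end{equation}

If all $d_k\le d/2$, then \eqref{eq:psi} with $s=d/2$ gives \eqref{eq:count}.

Otherwise, say $d_1>d/2$, and put $s=d-d_1$. Then $d_k\le s$ for $k\ge2$, and $\sum_{k\ge2}d_k^2\ge d^2-d_1^2=s(2d-s)$. In suitable bases, a solution $\bH$ has a zero block of size $d_1\times d_1$, so only ranks $h\le2s$ can occur. Using $\psi(d_1)=d_1h-h^2/4$ and \eqref{eq:psi}, we obtain
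\begin{align*}
\sum_k\psi(d_k)-(2dh-h^2)&\ge(d-s)h-\frac{h^2}4+s(2d-s)\Big(\frac hs-\frac{h^2}{4s^2}\Big)-2dh+h^2\\
&=(d-2s)\,h\Big(1-\frac h{2s}\Big)\ge0 .
\end{align*}
This proves \eqref{eq:count} and the lemma.

\section{Proof of Lemma \ref{lem:fock}}\label{app:fock}

By the polar decomposition, we may assume that $\bPhi=\bPi^{1/2}$. Let $\W$ be a $D\times D$ matrix from the Gaussian unitary ensemble with $\E|W_{ij}|^2=1/D$. Realize $\q$ as the spectral projection on its $\theta D$ largest eigenvalues.

Let $\alpha$ be the expected average of these eigenvalues, and $\beta$ that of the others. Then $\theta\alpha+(1-\theta)\beta=0$, and unitary invariance gives
$$
\E[\W\,|\,\q]=\alpha\q+\beta(\I-\q)=(\alpha-\beta)(\q-\theta\I).
$$
We have $\alpha\ge0\ge\beta$. One of $\alpha$ and $-\beta$ is at least the expected average of the $\lceil D/2\rceil$ largest eigenvalues, which tends to $8/(3\pi)$ by the semicircle law. Thus $\alpha-\beta\ge1/2$ for large $D$. Set
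$$
p=\lceil\log D\rceil,\qquad\sigma^2=\frac{\|\mathrm{Tr}_1\bPi\|+p\|\bPi^\Gamma\|}D .
$$
By Jensen's inequality, it suffices to prove that
\begin{equation}\label{eq:gue}
\E\big\|\bPi^{1/2}(\W\otimes\I)\bPi^{1/2}\big\|\le2e\sigma .
\end{equation}

Let $b_{ij}^\dagger$ and $b_{ij}$ be the creation and annihilation operators on the symmetric Fock space over $\C^D\otimes\C^D$. They satisfy
$$
b_{ij}b_{k\ell}^\dagger=1_{\{i=k,\,j=\ell\}}+b_{k\ell}^\dagger b_{ij}.
$$
By Wick's formula, the joint moments of the $W_{ij}$ are the vacuum moments of the operators $D^{-1/2}(b_{ij}^\dagger+b_{ji})$. In computing moments, we may therefore replace $\W\otimes\I$ by $\Lambda+\Lambda^\dagger$, where
$$
\Lambda=D^{-1/2}\sum_{i,j}\bE_{ij}\otimes\I\otimes b_{ij}^\dagger .
$$
The commutation relation gives
$$
D\,\Lambda^\dagger\bPi\Lambda=\I\otimes\mathrm{Tr}_1\bPi+\sum_{i,j,k,\ell}\bE_{j\ell}\otimes\bPi_{ik}\otimes b_{k\ell}^\dagger b_{ij}.
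$$
On the space of $r$ particles, the last term is the restriction of a sum of $r$ operators, one for each particle. Each of them is a copy of
$$
\sum_{i,j,k,\ell}\bE_{j\ell}\otimes\bPi_{ik}\otimes\bE_{ki}\otimes\bE_{\ell j}.
$$
Up to the order of the factors, this is the tensor product of $\bPi^\Gamma$ with the unitary flip $\sum_{j,\ell}\bE_{j\ell}\otimes\bE_{\ell j}$. Its norm is $\|\bPi^\Gamma\|$. Since $\|\bPi\|\le1$, the operator $\bPi^{1/2}\Lambda\bPi^{1/2}$ has norm at most $\sigma$ from $r$ to $r+1$ particles, for all $r\le p$. The same is true of its adjoint in the other direction.

Expand the $2p$-th power of $\bPi^{1/2}(\Lambda+\Lambda^\dagger)\bPi^{1/2}$ into $2^{2p}$ words. A word that leads from the vacuum back to the vacuum never involves more than $p$ particles. Hence
$$
\E\tr\big(\bPi^{1/2}(\W\otimes\I)\bPi^{1/2}\big)^{2p}\le D^2(2\sigma)^{2p}.
$$
As $D^{1/p}\le e$, this proves \eqref{eq:gue}.

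\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}

We use unbiased moment estimates, in the spirit of \cite{KV}. Condition on $\U$. Split the sample into $2L-1$ groups of $\lfloor M/(2L-1)\rfloor$ observations, with sample covariance matrices $\hat\R_j=\R_N+\boldsymbol\Delta_j$. The usual variance bound for quadratic forms under a fourth moment gives
$$
\E|\tr(\boldsymbol\Delta_j\B)|^2\le C\|\B\|_F^2/M
$$
for every deterministic $\B$. Applying it to each entry of $\boldsymbol\Delta_j\B$ and summing, we obtain $\E\|\hat\R_j\B\|_F^2\le C\|\B\|_F^2$. For $p\le2L-1$,
$$
\tr(\hat\R_1\cdots\hat\R_p)-\tr\R_N^p=\sum_{j=1}^p\tr\big(\boldsymbol\Delta_j\hat\R_{j+1}\cdots\hat\R_p\R_N^{j-1}\big).
$$
By independence, each term has second moment at most $CN/M$. The real part of $N^{-1}\tr(\hat\R_1\cdots\hat\R_p)$ thus estimates $\sum_k(N_k/N)\rho_k^p$ with an error of order $1/N$ in probability.

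It is shown in \cite[Section III]{YKN} that the map from $L$ positive weights and $L$ increasing atoms to their moments of orders $0,\cdots,2L-1$ is injective and is a local diffeomorphism. Applying its inverse to these estimates gives the $\tilde\rho_k$.

\end{document}
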